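# What DessiLBI Selects in Normalized Networks: Best-Subset Guarantees without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** DessiLBI builds a compact network by forward selection: a filter is selected when the running sum of its weights becomes large. In a normalized network the size of a filter does not affect the predictions, so it is unclear why this rule should find anything important. We show that the underlying inverse scale space flow does not: it selects nothing, or favors filters that receive no gradient. The minibatch algorithm at a fixed step size behaves very differently, because its filter norms come to measure curvature. In the regime of weak coupling, large batches and a large threshold, we determine its selection path at an isolated minimizer and prove an oracle inequality. Once $2k$ filters are selected, the worst-case second-order damage of discarding the rest is within an absolute constant of that for the best $k$ filters, up to an explicit noise term. No condition on the correlations between filters is needed. We also prove a version for manifolds of minimizers, and show that norm pruning and Fisher pruning admit no such guarantee.

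## 1 Introduction

Compact networks are usually obtained by backward selection: one trains a large model and removes its small filters. Fu et al. [1] proposed a forward alternative, DessiLBI. It couples the weights $W$ to a sparse parameter $\Gamma$, whose support grows along a discretized inverse scale space (ISS) flow. The guiding principle is that important filters enter first. For linear models this is a theorem under incoherence conditions [2], [3]. For networks, [1] analyzes convergence of the weights and supports the principle by experiments.

There is a reason to doubt it. Until a filter is selected, DessiLBI applies weight decay to it and adds up its weights. But standard backbones, including the ResNets used in [1], normalize their filters, and rescaling such a filter changes nothing. *What does DessiLBI select when magnitude carries no information, and is the selection any good?*

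The answer depends on the discretization. Weight decay shrinks an unselected filter, while finite steps inflate it, more strongly as they approach instability. The balance of these effects solves a convex program built from the Hessian. Selection switches off the decay of a filter and so removes it from the program. DessiLBI therefore keeps re-scoring the remaining filters as a group, without ever computing a Hessian.

**Contributions.**

1. The ISS flow fails on normalized networks (Proposition 1).
2. At an isolated minimizer, we find the order in which minibatch DessiLBI selects filters, and prove that its supports compete with the best subsets of every smaller size (Theorem 1). This is the main result. Its constant does not depend on width, depth or conditioning.
3. A weaker oracle inequality holds on a manifold of minimizers, where the Hessian changes during training (Theorem 2).
4. Pruning by norm or by Fisher information can lose an unbounded factor (Proposition 4). This separates DessiLBI's forward selection from these backward rules.

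## 2 Related Works

### 2.1 Linearized Bregman Iteration

Osher et al. [2] and Huang et al. [3] prove model selection consistency for linear models under irrepresentable conditions. The network analyses in [1], [4], [5] concern convergence. We know of no earlier result comparing the support of such an iteration with the best subnetwork.

### 2.2 Normalization and Finite Step Sizes

The equilibrium between weight decay and gradient steps is well known [6], [7], and Lyu et al. [8] relate it to sharpness. The log-determinant regularizer used below is due to Damian et al. [9]. Slow motion along minimizers is studied in [10], [11], following Katzenberger [12]. Our Proposition 2 is a tool of this kind, proved here for completeness. Cohen et al. [13] heuristically derive a semidefinite program like (4) for the preconditioner of RMSProp. None of these works concerns selection.

### 2.3 Finding Compact Networks

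Standard pruning scores are the filter norm [14] and diagonal curvature [15], [16]. Greedy subset selection has guarantees that depend on correlations [17], and greedy pruning has approximation rates [18]. The weights in (4) are those of a Grothendieck–Pietsch factorization, which Tropp [19] computes explicitly to select columns. What is new here is that an existing training rule performs such a selection implicitly, and that its path is near-optimal on every instance.

## 3 Inverse Scale Spaces on Normalized Networks

Let $W=(W^1,\dots,W^m)$ consist of nonzero filters, with norms $r_g=\|W^g\|$ and directions $\theta^g=W^g/r_g$. The smooth loss $\mathcal L$ is *normalized* if $\mathcal L(W)=\mathcal L(\theta)$. This covers weight normalization, and batch normalization with population statistics, at any depth. Other parameters are held fixed until Remark 2.

DessiLBI [1] has step size $\alpha$, damping factor $\kappa$, group Lasso weight $\lambda$, coupling parameter $\nu$ and dual variable $V$. With batch size $B$, put
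$$\eta=\kappa\alpha,\qquad \Lambda=\kappa\lambda,\qquad \varepsilon=\eta/\nu,\qquad \tau=\nu/B,\qquad Z=\kappa V.$$
The iteration starts from $Z_0=0$ and reads
$$
\begin{aligned}
W_{j+1}&=W_j-\eta\big(\nabla\mathcal L(W_j)+\xi_j\big)-\varepsilon(W_j-\Gamma_j),\\
Z_{j+1}&=Z_j+\varepsilon(W_j-\Gamma_j),\qquad \Gamma^g=\big(1-\Lambda/\|Z^g\|\big)_+Z^g,
\end{aligned}\tag{1}
$$
where $\xi_j$ is the minibatch noise. Filter $g$ is *selected* when $\Gamma^g\ne0$.

### 3.1 Failure of the Differential Inclusion

In the time $t=j\varepsilon$, the ISS flow of [1] is
$$\dot W=-\nu\nabla\mathcal L(W)-(W-\Gamma),\qquad \dot Z=W-\Gamma.$$

**Proposition 1.** *Along this flow, until filter $g$ is first selected,*
$$\|Z^g(t)\|\le r_g(0)(1-e^{-t}),$$
*with equality if and only if its gradient vanishes throughout $[0,t]$.*

*Proof.* Normalization gives $\langle\nabla_g\mathcal L,W^g\rangle=0$. Hence $r_g(t)=r_g(0)e^{-t}$ and $Z^g(t)=r_g(0)\int_0^te^{-v}\theta^g(v)\,dv$. The triangle inequality is an equality exactly when $\theta^g$ is constant, that is, when the gradient vanishes. ∎

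So nothing is ever selected if $\Lambda\ge\max_g r_g(0)$. Among filters of equal initial norm above $\Lambda$, those that the loss ignores enter first.

### 3.2 Dynamics at a Fixed Step Size

We now fix $\eta,\Lambda,\tau>0$ and let $\nu=\tau B\to\infty$. For comparison, [1] uses $(\nu,B)=(500,128)$ for filter pruning and $(1000,256)$ on ImageNet.

**Assumption 1.** Let $\mathcal M$ be a compact smooth manifold of minimizers in the product of unit spheres, and let $\mathcal C=\{W:\theta\in\mathcal M\}$. Suppose that:

- (a) $\ker\nabla^2\mathcal L(W)=T_W\mathcal C$ for $W\in\mathcal C$;
- (b) no diagonal block of $\nabla^2\mathcal L$ vanishes at any point of $\mathcal M$;
- (c) given the past, $\xi_j$ is the mean of $B$ independent centered vectors, whose common law depends on $W_j$, has locally bounded fourth moments, and has a locally Lipschitz covariance equal to $\nabla^2\mathcal L$ on $\mathcal C$;
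- (d) gradient descent with step $\eta$ from $W_0$ converges to some $W^\circ\in\mathcal C$ with $\eta\nabla^2\mathcal L(W^\circ)\prec2I$.

**Remark 1.** For the square loss on finite data and almost all labels, Sard's theorem shows that the interpolating set is empty or satisfies (a). Condition (c) then holds with fresh standard Gaussian label noise. For a well-specified likelihood with fresh samples, its covariance requirement is the information identity.

Let $\Pi_W$ be the orthogonal projection onto $T_W\mathcal C$, and let $R=-\log\det(I-\frac\eta2\nabla^2\mathcal L)$. The limit dynamics is
$$\dot W=-\tfrac\tau2\nabla_{\mathcal C}R(W)-\Pi_W(W-\Gamma),\qquad \dot Z=W-\Gamma,\tag{2}$$
started from $(W^\circ,0)$. Call $S$ a *ticket at time $t$* if
$$\{g:\|Z^g(t)\|>\Lambda\}\subseteq S\subseteq\{g:\|Z^g(t)\|\ge\Lambda\}.$$

**Proposition 2.** *Under Assumption 1, (2) has a unique global solution. For each $T>0$, as $\nu\to\infty$,*
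$$\max_{j\le T/\varepsilon}\|Z_j-Z(j\varepsilon)\|\to0,\qquad W_{\lfloor T/\varepsilon\rfloor}\to W(T)$$
*in probability. With probability tending to one, every $\operatorname{supp}\Gamma_j$ with $j\le T/\varepsilon$ is a ticket at a time $j\varepsilon+o(1)$. The convergence also holds for $\Lambda=\infty$, which is SGD with weight decay.*

Statements about all tickets therefore apply to the algorithm.

## 4 Oracle Inequalities for DessiLBI

For $\theta\in\mathcal M$, let $H=\frac\eta2\nabla^2\mathcal L(\theta)$ and $h_g=\operatorname{tr}H_{gg}$. The *damage* of a set $U$ of filters is
$$D(U)=\max\{x^\top Hx:\ \|x^g\|\le1\text{ for }g\in U,\ \ x^g=0\text{ otherwise}\}.\tag{3}$$
Thus $D(U)/\eta$ is the largest second-order increase in loss from corrupting these filters together. It includes all their interactions. Section 5 relates it to the exact cost of deletion.

Write $H^{1/2}=[K_1\cdots K_m]$ in column blocks and put $M_g=K_gK_g^\top$. Define
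$$\omega(U)=\min\Big\{\sum_{g\in U}z_g:\ z_g>0,\ \sum_{g\in U}\frac{M_g}{z_g}\preceq I\Big\},\tag{4}$$
$$\phi(U)=\sum_{g\in U}\sqrt{\tau h_g},\qquad \rho(U)=\omega(U)+2\phi(U).$$
The constraint in (4) is equivalent to $\operatorname{diag}(z_gI)\succeq H_{UU}$. A block version of Nesterov's theorem [20], proved in Lemma 2, gives
$$D\le\omega\le\tfrac\pi2D.\tag{5}$$
So $\rho$ is the damage up to a factor $\pi/2$, plus a noise term that vanishes as $\tau\to0$.

Finally, let $s^U$ be the unique minimizer of
$$\Psi_U(s)=\sum_{g\in U}s_g-\tau\log\det\Big(I-\sum_{g\in U}M_g/s_g\Big)\tag{6}$$
over positive $s$ for which the matrix is positive definite.

**Theorem 1** [Selection Path and Oracle Inequality]. *Let Assumption 1 hold with $\mathcal M$ a single point.*

*(i) Along (2), each filter $g$ enters at a finite time $t_g$ and stays selected. As $\Lambda\to\infty$, $t_g/\Lambda\to u_g$, where $(u_g)$ is the unique solution of*
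$$\int_0^{u_g}\sqrt{s_g^{U(v)}}\,dv=1\quad\text{for all }g,\qquad U(v)=\{g:u_g>v\}.\tag{7}$$

*(ii) For all sufficiently large $\Lambda$, every ticket $S$ and every $1\le k<|S|$ satisfy*
$$\rho(S^c)\le\big(1+\sqrt\beta+\beta\big)^2\min_{|A|=k}\rho(A^c),\qquad \beta=\frac{12k}{|S|-k}.$$

**Corollary 1.** *In this setting, fix a sufficiently large $\Lambda$ and any $T$. With probability tending to one as $\nu\to\infty$, every $S=\operatorname{supp}\Gamma_j$ with $j\le T/\varepsilon$ satisfies, for all $1\le k<|S|$,*
$$D(S^c)\le\big(1+\sqrt\beta+\beta\big)^2\min_{|A|=k}\Big[\frac\pi2D(A^c)+2\sum_{g\notin A}\sqrt{\tau h_g}\Big].$$

The prefactor is bounded by an absolute constant when $|S|\ge2k$, and tends to one as $|S|/k\to\infty$. The algorithm does not know $k$. Taking $\Lambda$ large at fixed $\eta$ agrees with the advice in [1] to use large $\kappa$ and small $\alpha$. In this same range the ISS flow selects nothing.

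**Remark 2.** Suppose unnormalized parameters, indexed by $0$, are also trained, and the minimizer is still isolated. The proof of Proposition 2 is unchanged, and these parameters are constant in the limit. Taking a Schur complement in $R$ replaces the filter block $H_{ff}$ by $H_{ff}+H_{f0}(I-H_{00})^{-1}H_{0f}$. This matrix lies between $H_{ff}$ and $H_{ff}/(1-\|H_{00}\|)$. Hence (ii) holds with the extra factor $(1-\|H_{00}\|)^{-1}$.

In an over-parameterized network, $\theta$ drifts along $\mathcal M$. Write $D_t,\rho_t$ for the quantities evaluated at $\theta(t)$. A filter that keeps turning can cancel its own running sum, so we charge for turning through
$$\ell_t(A)=\sum_{g\in A}\Big(\frac\pi2+\int_0^t\|\dot\theta^g\|\,dv\Big).$$

**Theorem 2** [Manifolds of Minimizers]. *Let Assumption 1 hold and let $\Lambda$ be sufficiently large. For every ticket $S$ at any time $t$, and every nonempty $A$ with $|S\setminus A|\ge4\ell_t(A)^2$,*
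$$D_t(S^c)\le9\sup_{v\le t}\rho_v(A^c).$$

Thus $O(k^2)$ selected filters compete with any $k$ filters of bounded average turning, whatever the width.

## 5 Applications to Network Sparsification

### 5.1 The Cost of Pruning

The damage can control the exact cost of deletion, with no Taylor remainder.

**Proposition 3.** *Let $\Phi_\theta(X)=\sum_ga_g\psi(\langle\theta^g,X\rangle)$, with $\psi$ smooth and $X$ uniform on the unit sphere of $\mathbb R^d$, $d$ even. Let $\mathcal L=\frac12\mathbb E(y-\Phi)^2$, and suppose $\mathbb E[y\mid X]=\Phi_\theta(X)$. Replacing the units in $U$ by their means raises $\mathcal L$ by at most $D(U)/\eta$.*

### 5.2 Forward versus Backward Selection

*Norm pruning* ranks filters by their limiting norms under SGD with weight decay, that is, under (2) with $\Lambda=\infty$. *Fisher pruning* ranks them by $h_g$.

**Proposition 4.** *Fix $\tau>0$, an integer $b\ge1$ and $N>0$. For each of these rules there are an integer $k$ and a normalized least-squares problem, satisfying the hypotheses of Theorem 1, in which the $bk$ highest-ranked filters $S$ have*
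$$D(S^c)\ge N\min_{|A|=k}\rho(A^c).$$
*In these problems, deleting any set $U$ raises the loss by exactly $D(U)/\eta$.*

Fisher pruning misses weak filters that matter jointly. Norm pruning overrates negligible filters that are correlated with a strong one. In our example it errs on its first deletion, so pruning iteratively does not help. DessiLBI avoids this error because the strong filter leaves (6) once it is selected.

## 6 Conclusion

On normalized networks, DessiLBI finds important filters because of its finite steps, and it satisfies a best-subset guarantee that requires no incoherence.

The analysis is asymptotic, and the required sizes of $\Lambda$ and $\nu$ depend on the network. The benchmark is the damage (3), without refitting. Momentum, extra weight decay and the magnitude scaling of [1] are not covered. In Theorem 2 we have no a priori bound on the turning, and we do not know whether the quadratic budget is necessary.

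## Appendix A: Preliminaries

Throughout, $c,C>0$ denote constants independent of $\Lambda$ and time, except in Appendix B, where $\Lambda$ and $T$ are fixed. Matrix inner products are trace inner products.

### A.1 The Barrier Inequality

**Lemma 1.** *(i) The set function $\rho$ is increasing, and $\sqrt\rho$ is subadditive.*

*(ii) Suppose $M=\sum_{g\in U}M_g/s_g\prec I$ with all $s_g>0$. Put $Y=\tau(I-M)^{-1}$ and $P=\langle M,Y\rangle$. For every $F\subseteq U$,*
$$\sum_{g\in F}\langle M_g,Y\rangle^{1/2}\le\phi(F)+\sqrt{\omega(F)P}.\tag{8}$$

*Proof.* (i) Monotonicity is clear. If $z,z'$ are feasible in (4) for disjoint $F,F'$, then $(z/b,z'/(1-b))$ is feasible for their union when $0<b<1$. Thus $\rho(F\cup F')\le\rho(F)/b+\rho(F')/(1-b)$. Optimize over $b$.

(ii) The matrix $Y'=Y-\tau I=MY$ is positive semidefinite with trace $P$, and
$$\langle M_g,Y\rangle^{1/2}\le\sqrt{\tau h_g}+\langle M_g,Y'\rangle^{1/2}.$$
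Take $z$ optimal for $\omega(F)$. By Cauchy–Schwarz,
$$\Big(\sum_F\langle M_g,Y'\rangle^{1/2}\Big)^2\le\Big(\sum_Fz_g\Big)\Big\langle\sum_F\frac{M_g}{z_g},Y'\Big\rangle\le\omega(F)P.\qquad∎$$

**Lemma 2.** *The function $\Psi_U$ has a unique critical point $s^U$, which is its minimizer. With $Y$ as in Lemma 1, it is characterized by*
$$s_g^2=\langle M_g,Y\rangle\qquad(g\in U).\tag{9}$$
*For every $F\subseteq U$,*
$$\sum_{g\in F}s^U_g\le\sqrt{\rho(F)\rho(U)}.\tag{10}$$
*Moreover, (5) holds.*

*Proof.* The map $s\mapsto M$ is matrix convex. The function $-\log\det(I-M)-\operatorname{tr}M$ is convex and increasing on $0\preceq M\prec I$, and $\operatorname{tr}M=\sum h_g/s_g$ is strictly convex in $s$. So $\Psi_U$ is strictly convex. It tends to infinity at infinity and at the boundary of its domain. Differentiation gives (9).

By (9), $P=\sum_Us_g$. Taking $F=U$ in (8) gives $P\le\phi(U)+(\omega(U)+P)/2$, so
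$$\omega(U)\le P\le\rho(U).\tag{11}$$
Now (10) follows from (8), because for nonempty $F$,
$$\sqrt{\rho(F)}-\sqrt{\omega(F)}=\frac{2\phi(F)}{\sqrt{\rho(F)}+\sqrt{\omega(F)}}\ge\frac{\phi(F)}{\sqrt{\rho(U)}}.$$

The bound $D\le\omega$ follows from $H_{UU}\preceq\operatorname{diag}(z_gI)$. For the other bound, note that $\sum_U\|K_g^\top y\|\le\sqrt{D(U)}\|y\|$ for every $y$. A centered Gaussian vector $X$ satisfies $\mathbb E\|X\|\ge(\frac2\pi\mathbb E\|X\|^2)^{1/2}$, by diagonalization and concavity of the square root. Taking $y\sim N(0,Y)$ gives
$$\tfrac2\pi P^2\le D(U)\,(P+\tau\operatorname{tr}I).$$
Let $\tau\to0$ and use (11). ∎

### A.2 Descent along a Lyapunov Function

Along (2), put
$$\Delta=W-\Gamma,\qquad M=\sum_gM_g/r_g^2,\qquad Y=\tau(I-M)^{-1},\qquad E=\tfrac\tau2R+\tfrac12\|\Delta\|^2.$$
By normalization, the $(g,g')$ block of $\frac\eta2\nabla^2\mathcal L(W)$ is $H_{gg'}/(r_gr_{g'})$. Hence $R=-\log\det(I-M)\ge0$.

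**Lemma 3.** *The solution of (2) is global, $E$ is nonincreasing, and*
$$\int_0^\infty\big(\|\dot W\|^2+\|\dot\Gamma\|^2\big)\le C,\qquad \|\Delta\|\le C,\qquad I-M\succeq cI,\qquad r_g\ge c.$$
*Furthermore,*
$$\dot r_g=\frac{\langle M_g,Y\rangle}{r_g^3}-\langle\Delta^g,\theta^g\rangle,\qquad c\le\langle M_g,Y\rangle\le C.\tag{12}$$

*Proof.* The vector field is locally Lipschitz. The shrinkage map $Z\mapsto\Gamma$ is firmly nonexpansive, so almost everywhere
$$\dot E=-\|\dot W\|^2-\langle\dot Z,\dot\Gamma\rangle\le-\|\dot W\|^2-\|\dot\Gamma\|^2.$$
The value $E(0)$ does not depend on $\Lambda$. The eigenvalues of $I-M$ lie in $(0,1]$, so each is at least $e^{-R}\ge e^{-2E(0)/\tau}$. Also $r_g^2>\|M_g\|\ge c$, by Assumption 1(b) and compactness. These bounds confine the solution to a compact subset of the domain on each finite interval. Radial directions are tangent to $\mathcal C$, and $\partial_{r_g}M=-2M_g/r_g^3$, which gives (12). ∎

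## Appendix B: Proof of Proposition 2

For $y\in\mathcal C$, write $Q=\nabla^2\mathcal L(y)$, $\Pi=\Pi_y$ and $G=(I-\eta Q)(I-\Pi)$. Choose a compact neighborhood $\mathcal K$ of the solution of (2) on $[0,T]$, within its state space, on which $\|G\|<q<1$.

**Localization.** For fixed $j$, $W_j$ converges in probability to the $j$th gradient descent iterate, and $Z_j\to0$. We can therefore choose $j_0\to\infty$ and $\delta\to0$ so slowly that $\varepsilon j_0\to0$, $\varepsilon/\delta^4\to0$, and
$$\|W_{j_0}-W^\circ\|+\max_{j\le j_0}\|Z_j\|\le\delta$$
with probability tending to one. Restart the index at $j_0$ on this event.

Let $y_j$ be the nearest point of $\mathcal C$ to $W_j$, and put $x_j=W_j-y_j$. Stop when $(y_j,Z_j)\notin\mathcal K$ or $\|\xi_j\|>\delta$. Since $\mathbb E\|\xi_j\|^4=O(\varepsilon^2)$, the second event occurs within $T/\varepsilon$ steps with probability $O(\varepsilon/\delta^4)$. Remainders below are estimated before stopping. Martingale increments are multiplied by the predictable indicator that no stop occurred before $\xi_j$ was drawn.

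Taylor expansion at $y_j$ shows that $w_j=W_{j+1}-y_j$ satisfies
$$w_j=Gx_j-\eta\xi_j-\tfrac\eta2\nabla^3\mathcal L[x_j,x_j]-\varepsilon(y_j-\Gamma_j)+O(\|x_j\|^3+\varepsilon\|x_j\|).$$
Inductively,
$$\|x_{j+1}\|\le\|w_j\|\le q\|x_j\|+\eta\|\xi_j\|+C\varepsilon.$$
So $x_j$ and $w_j$ are $O(\delta)$ surely, and $O(a_j)$ in $L^4$, where $a_j=q^j\delta+\sqrt\varepsilon$.

Call a term *negligible* if it is $O(a_j^{5/2})$ in $L^1$, or a martingale difference that is $O(a_j^{3/2})$ in $L^2$. Since $\sum_{j\le T/\varepsilon}a_j^{5/2}\to0$, partial sums of negligible terms tend to zero uniformly in probability. Write $\simeq$ for equality up to such terms.

**Tangential motion.** Since $\Pi Q=0$, Assumption 1(c) bounds the conditional second moment of $\Pi\xi_j$ by $C\varepsilon\|x_j\|$. Hence $\Pi\xi_j$ is negligible, and $\Pi w_j=O(a_j^{3/2})$ in $L^2$. The nearest-point projection sends $y_j+(I-\Pi)w_j$ to $y_j$, so
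$$y_{j+1}-y_j=\Pi w_j+O(\|w_j\|\,\|\Pi w_j\|).$$
With $\mathsf T=\frac\eta2\Pi\nabla^3\mathcal L$, it follows that
$$y_{j+1}-y_j\simeq-\mathsf T[x_j,x_j]-\varepsilon\Pi(y_j-\Gamma_j),\tag{13}$$
and that $x_{j+1}=Gx_j-\eta\xi_j+O(a_j^{3/2})$ in $L^2$.

**Averaging.** Extend bilinear maps to matrices by $\mathsf T[xx^\top]=\mathsf T[x,x]$. The map $\hat{\mathsf T}=\sum_{i\ge0}\mathsf T[G^i\cdot,G^i\cdot]$ is smooth in $y$. Put $f_j=\hat{\mathsf T}(y_j)[x_j,x_j]=O(\delta^2)$. Then
$$f_{j+1}-f_j\simeq-\mathsf T[x_j,x_j]-2\eta\hat{\mathsf T}[Gx_j,\xi_j]+\eta^2\hat{\mathsf T}[\xi_j,\xi_j]\simeq-\mathsf T[x_j,x_j]+\frac{\eta^2}B\hat{\mathsf T}[Q].$$
Summing a geometric series gives
$$\eta^2\sum_iG^iQG^i=\eta(I-\Pi)(2I-\eta Q)^{-1}.$$
Also $\nabla_{\mathcal C}R=2\mathsf T[(2I-\eta Q)^{-1}]$. Differentiating $Q\Pi=0$ along $\mathcal C$ shows that $\mathsf T[\Pi]=0$. Therefore
$$\frac{\eta^2}B\hat{\mathsf T}[Q]=\frac{\eta}{2B}\nabla_{\mathcal C}R=\frac{\varepsilon\tau}2\nabla_{\mathcal C}R.$$

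The increments of $f_j$ telescope. Together with (13) and $Z_{j+1}-Z_j\simeq\varepsilon(y_j-\Gamma_j)$, this shows that $(y_j,Z_j)$ satisfies the Euler scheme for (2) with cumulative error $o(1)$ in probability. Grönwall's inequality gives uniform convergence and rules out an exit from $\mathcal K$.

Finally, suppose a fixed set $S$ is the support at times $j\varepsilon\to t$ along uniformly convergent paths. Then $S$ is a ticket at time $t$, since the defining inequalities are closed. There are finitely many sets, so compactness of $[0,T]$ gives the statement about supports. ∎

## Appendix C: Proof of Theorem 1

### C.1 The Selection Path

The directions are now constant. Write $Z^g=z_g\theta^g$, $\Gamma^g=\gamma_g\theta^g$ and $\delta_g=r_g-\gamma_g$. We have $\dot z_g=\delta_g$, and (12) gives $\dot\delta_g\ge-2|\delta_g|$. So $\delta_g$ stays positive and $z_g$ is strictly increasing.

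Before entry, $\dot z_g=r_g\in[c,C]$, so $t_g/\Lambda\in[1/C,1/c]$. After entry,
$$\frac d{dt}(r_g+\gamma_g)=\frac{\langle M_g,Y\rangle}{r_g^3}\ge\frac{c}{(r_g+\gamma_g)^3}.$$
Since $\gamma_g<r_g$, this gives $r_g\ge c(t-t_g)^{1/4}$.

Let $U_t=\{g:t_g>t\}$. For each $\epsilon>0$ there is $\delta>0$, independent of $\Lambda$, with the following property. If $\|\dot r(t)\|\le\delta$ and $r_g(t)\ge1/\delta$ for all $g\notin U_t$, then
$$\Big|r_g(t)-\sqrt{s_g^{U_t}}\Big|\le\epsilon\qquad(g\in U_t).\tag{14}$$
Otherwise, take counterexamples with $\delta\to0$ and a fixed set $U$. By Lemma 3, their squared norms on $U$ have a limit point in the domain of $\Psi_U$. By (12) this point solves (9), so it equals $s^U$, a contradiction.

By Lemma 3 and the growth of the selected norms, (14) holds outside a set of times of measure at most $C(\delta^{-2}+\delta^{-4})$, uniformly in $\Lambda$. Divide the identity $\int_0^{t_g}r_g\,dt=\Lambda$ by $\Lambda$ and pass to the limit. Every limit point of $(t_g/\Lambda)$ then solves (7).

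The solution of (7) is unique. Between consecutive entry times the integrands are positive constants determined by the current set. They determine the next entry time and the filters entering at it. This proves (i).

### C.2 The Oracle Inequality

Take $\Lambda$ so large that $u_g<u_{g'}$ implies $t_g<t_{g'}$. Let $S$ be a ticket and put $u=\max_{g\in S}u_g$. Then $S^c\subseteq U(v)$ for all $v<u$. Fix $A$ with $|A|=k$, put $\sigma=\rho(A^c)>0$, and abbreviate $s_g(v)=s_g^{U(v)}$.

**Unselected filters have small curvature.** For $g\in U(v)$, the average of $\sqrt{s_g}$ over $[0,v]$ is at most $1/v$. By (9), $s_g^2\ge\tau h_g$, so $\sqrt{\tau h_g}\le v^{-2}$. By Jensen's inequality, the average of $1/s_g$ is at least $v^2$. Averaging the inequality $\sum_{g\in U(v)}M_g/s_g(v')\preceq I$ over $v'\in[0,v]$ therefore gives
$$v^2\sum_{g\in U(v)}M_g\preceq I.$$
So $z_g=v^{-2}$ is feasible in (4), and $\rho(A\cap U(v))\le3k/v^2$. By Lemma 1(i),
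$$\sqrt{\rho(U(v))}\le\sqrt\sigma+\sqrt{3k}/v.\tag{15}$$

**Filters outside $A$ enter slowly.** Consider the vector with entries $\sqrt{s_g(v)}$ for $g\in S\setminus A$, each set to zero after its entry time. By (7), its integral over $[0,u]$ is the all-ones vector. The triangle inequality, (10) and (15) give
$$
\begin{aligned}
\sqrt{|S|-k}&\le\int_0^u\Big(\sum_{g\in U(v)\setminus A}s_g(v)\Big)^{1/2}dv\\
&\le\sigma^{1/4}\int_0^u\Big(\frac{u\sqrt\sigma+\sqrt{3k}}{v}\Big)^{1/2}dv
=2\Big(u\sqrt\sigma\,\big(u\sqrt\sigma+\sqrt{3k}\big)\Big)^{1/2}.
\end{aligned}
$$
With $x=\sqrt{3k}/(u\sqrt\sigma)$, this says $x^2\le\beta(1+x)$. Hence $x\le\beta+\sqrt\beta$. Letting $v\uparrow u$ in (15) gives $\sqrt{\rho(S^c)}\le(1+x)\sqrt\sigma$, which is (ii). ∎

Corollary 1 follows from (ii), (5) and Proposition 2.

## Appendix D: Proof of Theorem 2

Put $\ell=\ell_t(A)$ and $\sigma=\sup_{v\le t}\rho_v(A^c)$. Then $c\le\sigma\le C$, since $A^c\ne\emptyset$. Since $S\ne\emptyset$ and $\|\dot Z\|\le C$, we have $t\ge c\Lambda$.

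A bar denotes the average over $[0,t]$. The letter $e$ denotes a nonnegative function, changing from line to line, with $\bar e=o(1)$ as $\Lambda\to\infty$, uniformly in $A$ and $t\ge c\Lambda$. Such functions are closed under sums, bounded multiples and square roots.

**Step 1: radial balance.** Let $\gamma_g=\|\Gamma^g\|$, $p_g=\langle M_g,Y\rangle/r_g^2$ and $P=\sum_gp_g$. Since $\gamma_g\dot\gamma_g=\langle\Gamma^g,\Delta^g\rangle$, (12) gives
$$r_g\dot r_g+\gamma_g\dot\gamma_g=p_g-\|\Delta^g\|^2.\tag{16}$$
Lemma 3 gives $\gamma_g\le Cr_g$, so the right side is at most $C/(r_g^2+\gamma_g^2)$. Hence $r_g,\gamma_g\le C(1+t)^{1/4}$ on $[0,t]$. By Cauchy–Schwarz and Lemma 3,
$$\int_0^t\big(r_g|\dot r_g|+\gamma_g|\dot\gamma_g|\big)\le C(1+t)^{3/4}.$$
Consequently $\big|p_g-\|\Delta^g\|^2\big|\le e$ and $|P-\|\Delta\|^2|\le e$. Also
$$r_g^2=\|\Delta^g\|^2+2\gamma_g\dot\gamma_g+\gamma_g^2\ge\|\Delta^g\|^2-e.$$
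It follows that
$$\|\Delta^g\|^2\le\min(p_g,r_g^2)+e\le\langle M_g,Y\rangle^{1/2}+e.$$

Apply (8) with $F=A^c$ at each time. Writing $\phi,\omega$ for their values on $A^c$, we get
$$\|\Delta^{A^c}\|^2\le\phi+\sqrt\omega\,\|\Delta\|+e.$$
Put $a=\|\Delta^A\|$. Since $\omega+2\phi\le\sigma$, this implies $\|\Delta\|^2\le\sigma+2a^2+e$. Substituting back, and using $\phi+\sqrt{\omega\sigma}\le\sigma$, we obtain
$$\|\Delta\|\le\sqrt\sigma+\sqrt2\,a+e,\qquad \|\Delta^{A^c}\|^2\le\sigma+\sqrt{2\sigma}\,a+e.\tag{17}$$

**Step 2: length of the dual path.** Fix $g\in A$ and drop its index. Let $\zeta=(Z-\Gamma)/\Lambda$, which lies in the unit ball, and put $\chi=\langle\theta,\zeta\rangle$. Almost everywhere,
$$\dot\zeta=\frac r\Lambda\theta\quad\text{if }\|\zeta\|<1,\qquad \dot\zeta=\frac r{\|Z\|}(\theta-\chi\zeta)\quad\text{if }\|\zeta\|=1.$$
In both cases $\langle\theta,\dot\zeta\rangle\ge\|\dot\zeta\|\sqrt{1-\chi^2}$, and $\dot\zeta=0$ when $|\chi|=1$. Since $\dot\theta\perp\theta$,
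$$\dot\chi\ge\big(\|\dot\zeta\|-\|\dot\theta\|\big)\sqrt{1-\chi^2}.$$
Multiply by $b/\sqrt{1-b^2\chi^2}$ with $0<b<1$ and integrate from $\chi(0)=0$. The left side becomes $\arcsin(b\chi(t))\le\pi/2$. Letting $b\uparrow1$ gives
$$\int_0^t\|\dot\zeta\|\le\frac\pi2+\int_0^t\|\dot\theta\|.$$
Now $\Delta^g=\Lambda\dot\zeta^g+\dot\Gamma^g$, and $\|\dot\Gamma\|\le e$ by Lemma 3. Summing over $A$ yields
$$\bar a\le\Lambda\ell/t+o(1).\tag{18}$$

**Step 3: counting.** Put $x=\sqrt2\Lambda\ell/(t\sqrt\sigma)$. At least $4\ell^2$ filters outside $A$ have $\|Z^g(t)\|\ge\Lambda$. By Jensen's inequality, (17) and (18),
$$2x^2\sigma=\frac{4\ell^2\Lambda^2}{t^2}\le\frac{\|Z^{A^c}(t)\|^2}{t^2}\le\overline{\|\Delta^{A^c}\|^2}\le\sigma(1+x)+o(1).$$
Thus $x\le1+o(1)$.

The inequality $-\log(1-\mu)\le\mu/(1-\mu)$ gives $\tau R\le P$, so $E\le\|\Delta\|^2+e$. Since $E$ is nonincreasing, (17) and (18) imply
$$\sqrt{E(t)}\le\overline{\|\Delta\|}+o(1)\le(1+x)\sqrt\sigma+o(1).$$
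Finally, $\Gamma^g(t)=0$ for $g\notin S$, and $z_g=r_g^2$ is feasible in (4). Therefore
$$D_t(S^c)\le\sum_{g\notin S}r_g^2\le2E(t)\le8\sigma+o(1),$$
which is at most $9\sigma$ for large $\Lambda$. ∎

## Appendix E: Proofs for Network Sparsification

### E.1 Proof of Proposition 3

Let $f(X)=\sum_{g\in U}a_g\psi(\langle\theta^g,X\rangle)$. The loss increases by $\frac12\operatorname{Var}f$. Let $J$ be a skew-symmetric orthogonal matrix, conjugated by a uniformly random orthogonal matrix. Given $X$, the vector $JX$ is uniform on the unit sphere of $X^\perp$. The Poincaré inequality on the sphere gives
$$\operatorname{Var}f\le\frac{\mathbb E\|\nabla_{\mathbb S}f\|^2}{d-1}=\mathbb E_J\mathbb E_X\langle\nabla f(X),JX\rangle^2.$$
The inner expectation equals $x^\top\nabla^2\mathcal L(\theta)\,x$, where $x^g=J^\top\theta^g$ for $g\in U$ and $x^g=0$ otherwise. These blocks are unit tangent vectors, so the value is at most $2D(U)/\eta$. ∎

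### E.2 Proof of Proposition 4

Let $\Sigma$ be a positive definite $m\times m$ matrix with nonnegative entries. Take filters in $\mathbb R^2$, the square loss, and
$$\Phi_\theta(X)=\sum_g\langle\theta^g,X^g\rangle,\qquad X\sim N\big(0,\tfrac2\eta\Sigma\otimes I_2\big),\qquad y=\Phi_{\theta_*}(X)+N(0,1),$$
where $\theta_*^g=\mathbf e_1$ for every $g$. Assumption 1 holds with $W_0$ a large multiple of $\theta_*$, and $H=\Sigma\otimes\mathbf e_2\mathbf e_2^\top$. Deleting $U$ costs exactly $\mathbf 1_U^\top\Sigma\mathbf 1_U/\eta=D(U)/\eta$.

**Fisher pruning.** Take $\Sigma=\operatorname{diag}(\mathbf 1\mathbf 1^\top+I_k,\ 3I_{bk})$. The rule keeps the second block, so $D(S^c)=k^2+k$. Keeping the first block instead gives $\rho(A^c)=bk(3+2\sqrt{3\tau})$. The ratio tends to infinity with $k$.

**Norm pruning.** For $\Lambda=\infty$, (2) is the gradient flow in $r$ of $\frac12\Psi_{[m]}(r_1^2,\dots,r_m^2)$. By Lemma 2, the squared norms converge to $s=s^{[m]}$.

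Take $k=2$ and $m=2b+1$, and first consider the singular matrix
$$\Sigma=\operatorname{diag}(vv^\top,1),\qquad v=(\delta^{-2},\delta,\dots,\delta)\in\mathbb R^{2b}.$$
In the first block, $M_g$ is $v_g^2$ times a fixed projection. By (9), $s_g$ is proportional to $v_g$ there. Since $s_1>v_1^2$, all these $s_g$ exceed $1/\delta$ when $\delta<1$. The last filter satisfies $s_m^2-s_m=\tau$, independently of $\delta$.

For small $\delta$, the rule therefore deletes the last filter, and $D(S^c)=1$. But $A=\{1,m\}$ has $\rho(A^c)=O(\delta)$. Choose $\delta$ so that the ratio exceeds $N$, and then add a small multiple of the identity to $\Sigma$. The strict inequalities persist, because $D$, $\rho$ and the unique minimizer of (6) depend continuously on $\Sigma$. ∎
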